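# On the Critical Batch Size of Nesterov's Accelerated Gradient Method in the Finite-Sum Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Assran and Rabbat showed that Nesterov's method, with its usual step-size and momentum, can diverge on smooth strongly-convex finite sums. We determine the mini-batch size $m$ at which this stops being possible. Let $Q$ be the condition number, and suppose that each batch is conditionally unbiased and reduces variance by the factor $1/m$. When $m/\sqrt Q\to c\in(0,75/64]$, the worst-case mean-square rate under interpolation is
$$1-\frac{2}{\sqrt Q}+\frac{25}{32m}+o(Q^{-1/2}).$$
The method therefore passes from divergence to acceleration at $m\sim\frac{25}{64}\sqrt Q$. On quadratics the transition occurs at $\frac14\sqrt Q$, and below it divergence can hold almost surely. For general functions and independent uniform batches, the constant is at least $9/32$ and strictly less than $25/64$. Thus neither a quadratic model nor the first two moments of the sampler determine the threshold for uniform sampling.

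## 1. Introduction

Training a model often amounts to solving
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
with mini-batch gradients and momentum. Suppose each $f_i$ is $L$-smooth and $\mu$-strongly convex, and let $Q=L/\mu>1$. Starting from $x_{-1}=x_0$, the accelerated stochastic gradient (ASG) method computes, for $k\ge1$,
$$y_k=x_{k-1}+\beta(x_{k-1}-x_{k-2}),\qquad x_k=y_k-\frac{\alpha}{m}\sum_{i\in B_k}\nabla f_i(y_k),$$
where $B_k$ is a random set of $m$ indices. We fix the usual parameters $\alpha=1/L$ and $\beta=\frac{\sqrt Q-1}{\sqrt Q+1}$, and ask how the worst-case behavior depends on $m$.

### 1.1 Previous Work with Deterministic Gradients

With exact gradients, the objective gap is $\mathcal O((1-1/\sqrt Q)^k)$ (Nesterov, 2004). Lessard et al. (2016) analyze the method using multipliers of Zames–Falb type. Our Lyapunov function uses such a multiplier, together with a potential that appears in Van Scoy et al. (2018). Goujaud et al. (2023) build counterexamples for the heavy-ball method from squared distances to convex sets, and we borrow this form of function.

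### 1.2 Previous Work with Stochastic Gradients

Following an instability result of Liu and Belkin (2020), Assran and Rabbat (2020, Theorem 3) construct strongly-convex quadratic sums on which ASG diverges in expectation. Their construction uses $m=1$ and large $Q$. Their finite-sum convergence theorem gives no acceleration.

Much of the later work concerns quadratics. Paquette and Paquette (2021) and Lee et al. (2022) describe high-dimensional momentum dynamics by renewal equations. Bollapragada et al. (2022) and Dang et al. (2024) give batch sizes sufficient for heavy-ball acceleration, and the latter also give a divergent example. Garg and Dereziński (2026) show that batches of order $\sqrt Q$ suffice for suitably tuned heavy-ball or Nesterov momentum. Mean-square criteria for scalar or commuting curvature appear in Sharma et al. (2026) and Lee et al. (2026).

For general functions, Woodworth and Srebro (2021) and Ilandarideva et al. (2023) obtain acceleration with batches of order $\sqrt Q$, using restarted methods with varying parameters. Gupta et al. (2024) treat ASG with a reduced step-size when the noise is smaller than the gradient. Mohammadi et al. (2019) bound the response to additive noise up to constant factors.

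### 1.3 Contributions

These results identify $\sqrt Q$ as the natural scale. We find the sharp threshold for the unmodified method on general finite sums, and the exact first-order rate on both sides of it (Theorem 2).

The upper bound (Theorem 4) is non-asymptotic and does not require interpolation. The lower bound (Theorem 3) gives a fixed, finite-dimensional finite sum for each large $Q$. For uniform sampling, we prove that the threshold lies strictly between the quadratic threshold and the general one.

## 2. Preliminaries and Analysis Framework

Let $x^\star$ minimize $f$, let $f^\star=f(x^\star)$, and put $\sigma_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. *Interpolation* means $\sigma_\star=0$.

A sampler is *admissible* if, conditionally on $B_1,\dots,B_{k-1}$, all vectors $z_1,\dots,z_n$ with mean $\bar z$ satisfy
$$\mathbb E\,\frac1m\sum_{i\in B_k}z_i=\bar z,\qquad \mathbb E\Big\|\frac1m\sum_{i\in B_k}z_i-\bar z\Big\|^2\le\frac1{mn}\sum_i\|z_i-\bar z\|^2.$$
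Some such condition is needed for the batch size to matter, since otherwise a batch could consist of $m$ copies of one function. The *uniform* sampler draws independent, uniformly distributed $m$-subsets. It is admissible.

Define the worst-case rate
$$\varrho(Q,m)=\limsup_{k\to\infty}\Big(\sup\frac{\mathbb E\|y_k-x^\star\|^2}{\|x_0-x^\star\|^2}\Big)^{1/k}.$$
The supremum ranges over $n$, $d$, $x_0$, interpolating sums, and admissible samplers. Define $\varrho_{\rm u}$ in the same way for the uniform sampler. ASG *diverges* on a given problem if $\limsup_k(\mathbb E\|y_k-x^\star\|)^{1/k}>1$.

In all proofs we normalize $L=1$, $x^\star=0$, $f^\star=0$, and write
$$s=Q^{-1/2},\qquad b=1-s,\qquad a=1-s^2.$$
The momentum step then reads $a\,y_{k+1}=2bx_k-b^2x_{k-1}$.

## 3. The Quadratic Setting

Quadratics provide a benchmark and cover small batch sizes. Let
$$m_{\rm q}(Q)=\max_{0\le z\le1-1/Q}\frac{z(1-1/Q-z)\,[1+2\beta+2\beta^2-z\beta(1+2\beta)]}{(1-z)(1-z\beta)(1+z+2z\beta)}.$$

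**Theorem 1.** *If $m>m_{\rm q}$, ASG converges linearly in mean square on every interpolating quadratic sum, for every admissible sampler. If $m<m_{\rm q}$, there is such a sum on which, under uniform sampling and for every $x_0\ne x^\star$, the quantity $\|y_k-x^\star\|+\|y_{k+1}-x^\star\|$ grows exponentially almost surely. Moreover, $m_{\rm q}\sim\sqrt Q/4$.*

The proof is in Appendix A. Its second-moment part is the familiar renewal calculation.

## 4. The General Finite-Sum Setting

**Theorem 2.** *Let $Q\to\infty$ with $m/\sqrt Q\to c$.*

*(a) If $0<c\le75/64$, then $\sqrt Q\,(1-\varrho)\to2-\dfrac{25}{32c}$.*

*(b) There is a universal constant $G_0<25/16$ such that, if $0<c\le25/32$, all limit points of $\sqrt Q\,(1-\varrho_{\rm u})$ lie in $\big[2-\frac{G_0}{2c},\ 2-\frac9{16c}\big]$.*

The lower bounds on $\varrho$ and $\varrho_{\rm u}$ follow from Theorem 3 below by letting $\eta\to0$. The upper bounds are proved in Appendices C and D.

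### 4.1 An Impossibility Result

**Theorem 3.** *Let $Q\to\infty$ with $m/\sqrt Q\to c\in(0,\infty)$. Fix $G\in\{25/16,\,9/8\}$ and $\theta>2-G/(2c)$. There is $c_*>0$ with the following property. For all large $Q$ and every $\eta\in(0,1)$, some interpolating sum, initial point $x_0\ne x^\star$, and admissible sampler satisfy, for all $k$,*
$$\mathbb P\Big(\|y_t-x^\star\|^2\ge c_*e^{-\theta t/\sqrt Q}\|x_0-x^\star\|^2\ \text{ for all }t\le k\Big)\ge(1-\eta)^k.$$
*If $G=9/8$, the sampler is uniform. If $\theta\le0$, the functions can be taken to be $C^\infty$.*

*Proof.* We may assume $\theta<2$. Implied constants do not depend on $s$, $n$, $k$, or the sample path.

**The functions.** A vector $y$ consists of blocks $y^{(j)}\in\mathbb R^{2\times(J+1)}$, for $j=0,\dots,n$. The constant $J$ is supplied by Lemma 1 below. Put
$$e=(J+1)^{-1/2}(1,\dots,1)^\top,\qquad\iota=(1,0)^\top,\qquad[y]_j=y^{(j)}e\in\mathbb R^2.$$
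Let $\omega_0=0$ and $\omega_h=2^h$ for $1\le h\le J$. The operator $H$ multiplies column $h$ of every block by $s^2\omega_h^2$. Set $\sigma(y)=(\langle y,Hy\rangle/m)^{1/2}$, so that
$$\sigma(y)=O(s^{3/2}\|y\|),\qquad\|Hy\|=O(\sqrt s\,\sigma(y)).\tag{1}$$

Given $i\ge1$ and a vector $p$, let $p'$ be $p$ with block $i$ set to zero, and let $r=\langle[p]_i,\iota\rangle/\sqrt m$. We will define a closed convex cone $K_i$ by constraints on $(p',r)$, and take
$$f_i(y)=\frac{s^2}2\|y\|^2+\frac a2\operatorname{dist}(y,K_i)^2.$$
These functions are $1$-smooth, $s^2$-strongly convex, and minimized at $0$. Writing $\Pi$ for projection, the gradient step becomes
$$x_k=\frac am\sum_{i\in B_k}\Pi_{K_i}(y_k).\tag{2}$$

Let $x_0\ne0$ be supported on column $1$ of block $0$, and let $T=\lfloor s^{-3/2}\rfloor$. Conditionally on the past, a batch meets one of its $T$ predecessors with probability at most $Tm^2/n$. Choose $n$ to make this at most $\eta$. We work on the event that no such overlap has occurred up to and including the current step.

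**Force patterns.** A *pattern* consists of an integer $P$ and vectors $F_{\ell,v}\in\mathbb R^2$, for $1\le\ell\le P$ and $v\ge0$, with $F_{\ell,0}=\iota$ and $F_{\ell,v}=0$ for $v>P$. Batch $B_t$ has type $\ell(t)\equiv t\pmod P$. Define
$$V_\ell=\sum_vF_{\ell,v},\qquad\widehat G=\frac1P\sum_\ell\|V_\ell\|^2,\qquad\sigma_k=\sigma(y_k),\qquad M_k=\max_{t\le k}e^{-\theta s(k-t)/2}\sigma_t.$$
Call step $k$ *regular* if
$$x_k^{(j)}=y_k^{(j)}(I-\Lambda_{k,j})+\varphi_k^{(j)}+\epsilon_k^{(j)}\quad\text{for all }j,$$
where the terms satisfy the following conditions.

- The matrix $\Lambda_{k,j}$ is diagonal. Its entry $0$ equals $s^2$, and its entry $h$ is within $s^{5/2}$ of $s^2(1+\omega_h^2)$.
- The force $\varphi_k^{(j)}$ vanishes unless $j\in B_t$ with $v=k-t\in[0,P]$. In that case,
$$\|\sqrt m\,\varphi_k^{(j)}-\sigma_kF_{\ell(t),v}e^\top\|\le\sigma_k\,s^{1/(\ell(t)+v+2)}.\tag{3}$$
- The remainder satisfies $\|\epsilon_k\|\le s^{20}M_k$.

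**Lemma 1.** *Suppose $\widehat G>2c(2-\theta)$, and let $\mathcal C_\ell$ be open cones containing $V_\ell$. There are constants $J$, $c_0>0$, and $g_0$ such that, for small $s$, regularity of steps $1,\dots,k-1$ implies the following.*

1. *$\sigma_k\ge c_0M_k$.*
2. *$y_k=U_0+\sum_{\max(1,k-T)\le t<k}U_t+O(s^{10}\sigma_k)$. Here $U_0$ is supported on block $0$. Each other $U_t$ is supported on $B_t$ and has blocks of norm $O(\sigma_k/(s\sqrt m))$.*
3. *If the age $g=k-t$ is bounded and $j\in B_t$, then*
$$\sqrt m\,U_t^{(j)}/\sigma_k=\sum_{v<g}(g-v+1)F_{\ell(t),v}e^\top+O(s^{1/(\ell(t)+g+1)}).$$
4. *If $g_0\le k-t\le T$ and $j\in B_t$, then $[U_t]_j\in\mathcal C_{\ell(t)}$.*

Lemma 1 is proved in Appendix B. We have $\sigma_k\le2^Js\|y_k\|/\sqrt m$ and $\sigma_1=2s\|x_0\|/\sqrt m$. Hence part 1 gives the theorem once we show, by induction, that every step is regular.

**The induction step.** Fix $i\in B_k$, and write $y=y_k$ and $\sigma=\sigma_k$. By part 2, block $i$ of $y$ is $O(s^{10}\sigma)$, and so is the $r$-coordinate $r_0$ of $y$. The projection minimizes $\|p'-y'\|^2+m(r-r_0)^2$.

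We project onto a larger cone and then check that the result lies in $K_i$. In both constructions below, the larger cone implies $r\ge\sigma(p')$ and satisfies Slater's condition at $(0,1)$. By part 3, it also contains $(y',C\sigma)$ for a constant $C$. Comparing with this point and using (1) gives
$$r=O(\sigma),\qquad\|p'-y'\|=O(\sqrt m\,\sigma),\qquad\sigma(p')=\sigma(1+O(s)).\tag{4}$$
In particular, $\sigma(\cdot)$ is differentiable at $p'$, with gradient $Hp'/(m\sigma(p'))$. It suffices to prove
$$p'=(I+\kappa H)^{-1}(y'+\varphi),\qquad\kappa=1+O(s),\qquad r=\sigma(1+O(s)),\tag{5}$$
where $\varphi$ is supported on the previous $P$ batches and matches the pattern with an error of smaller order than (3).

Indeed, insert (5) into (2). The linear part acts on column $0$ by exactly $a$, and on column $h$ by $1-s^2(1+\omega_h^2)+O(s^3)$. The change in $r$ adds $(\sigma/\sqrt m)(1+O(s))\iota e^\top$ to each block of $B_k$. Thus step $k$ is regular, with $\epsilon_k=0$.

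**The construction for $G=9/8$.** Let $\Delta$ be the triangle with vertices $0$, $(5/4,-3/4)$, and $(1/2,0)$. Its support function $w\ge0$ vanishes exactly on the cone
$$\Delta^\circ=\{z:z_1\le0,\ 5z_1\le3z_2\}.$$
For $\varepsilon\ge0$, put
$$u_1=\Pi_\Delta(2\iota-\varepsilon\iota),\qquad u_2=\Pi_\Delta(3\iota-2u_1-\varepsilon\iota).$$
Take $P=2$, $F_{\ell,1}=-u_1$, and $F_{\ell,2}=-u_2$. Then $V_\ell=V:=\iota-u_1-u_2$. For $g\ge3$, the sum in part 3 of Lemma 1 is $(Y+(g-3)V)e^\top$, where $Y=4\iota-3u_1-2u_2$.

At $\varepsilon=0$,
$$u_1=(5/4,-3/4),\quad u_2=(1/2,0),\quad V=(-3/4,3/4),\quad Y=(-3/4,9/4).$$
So $\|V\|^2=9/8$, and $V$, $Y$, $-\iota$ lie in the interior of $\Delta^\circ$. Fix $\varepsilon>0$ small enough to preserve these inclusions and to keep $\|V\|^2>2c(2-\theta)$. Take $\mathcal C_\ell=\operatorname{int}\Delta^\circ$, and define $K_i$ by
$$\sigma(p')+m^{-2}\sum_{j\ne0,i}w\big(\sqrt m\,[p']_j-\varepsilon r\iota\big)\le r.$$

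For the larger cone, retain only the terms with $j\in B_{k-1}\cup B_{k-2}$. The optimality conditions give $\lambda\ge0$ and subgradients $z_j\in\Delta$ of $w$ such that
$$(I+\kappa H)p'=y'+\varphi,\qquad\varphi^{(j)}=-\lambda m^{-3/2}z_je^\top,\qquad\kappa=\frac{\lambda}{m\sigma(p')},$$
$$m(r-r_0)=\lambda\Big(1+\varepsilon m^{-2}\sum_j\langle z_j,\iota\rangle\Big).$$
By (4), $0<\lambda=O(m\sigma)$, so the constraint is tight. Each of the at most $2m$ retained values of $w$ is $O(\sigma)$. Hence $r=\sigma(1+O(s))$ and $\kappa=1+O(s)$.

The relation $z\in\partial w(v)$ is equivalent to $z=\Pi_\Delta(v+z)$, and it is unchanged by positive scaling of $v$. For $j\in B_t$ with age $g\in\{1,2\}$, this gives
$$z_j=\Pi_\Delta\big(\sqrt m\,[y]_j/\sigma-\varepsilon\iota\big)+O(s)=u_g+O(s^{1/(\ell(t)+g+1)}).$$
This proves (5) for the larger cone.

For every omitted $j$, parts 2–4 of Lemma 1 show that $\sqrt m\,[p']_j$ is within $O(s\sigma)$ of $\Delta^\circ$. The shift $-\varepsilon r\iota$ absorbs this error. All omitted terms therefore vanish, and $p\in K_i$.

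**The construction for $G=25/16$.** We begin with a finite recursion. Let $\xi_1,\dots,\xi_P$ be orthonormal, and put
$$N_\ell=\sum_{t\le\ell}2^t\xi_t,\qquad c_\ell=\frac{3\cdot2^{\ell-1}}{\|N_\ell\|^2}=\frac98\cdot\frac{2^\ell}{4^\ell-1}\qquad(1\le\ell\le P).$$
Starting from $X_{-1}=X_0=0$, define
$$Y_t=2X_{t-1}-X_{t-2},\qquad Z_t=Y_t-c_{t-1}N_{t-1},\qquad X_t=Z_t+\xi_t.$$
The terms $c_\ell N_\ell$ and $\xi_\ell$ are omitted when $\ell\notin\{1,\dots,P\}$. We claim that
$$\langle N_\ell,Y_{\ell+1}\rangle=\ell+3\cdot2^{\ell-1},\qquad\langle N_\ell,Z_{\ell+1}\rangle=\ell,\qquad\langle N_\ell,Z_t\rangle\le\ell-1\quad(t\ge\ell+2).\tag{6}$$
Since $Z_t\in\operatorname{span}(\xi_1,\dots,\xi_{t-1})$, induction gives $\langle N_\ell,X_\ell\rangle=\ell-1+2^\ell$ and $\langle N_\ell,X_{\ell-1}\rangle=\ell-2+2^{\ell-1}$. These imply the two equalities. The next increment of $\langle N_\ell,X_t\rangle$ is $1-2^\ell\le-1$. Later increments are no larger, because $\langle N_\ell,N_j\rangle\ge0$. This proves (6).

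The corresponding pattern has $F_{\ell,v}=-2^\ell c_{\ell+v-1}\iota$ for $1\le v\le P+1-\ell$, and zero for larger $v$. Since $c_t\ge\frac98 2^{-t}$, the vector $V_\ell$ is a multiple of $\iota$ with coefficient at most $-\frac54+\frac982^{\ell-P}<0$. Consequently $\widehat G\ge25/16-6/P$. Fix $P$ with $\widehat G>2c(2-\theta)$, and take $\mathcal C_\ell=\{z:z_1<0\}$.

The sampler uses pairwise independent hashing (Carter and Wegman, 1979). Identify the indices with $\{1,\dots,m\}\times\mathbb F_q$, for a large prime $q>m$. Divide time into cycles of $P$ steps. In each cycle set $\pi_0=1$ and
$$\pi_\ell(z)=A_\ell+A'_\ell z+z^2\pi_{\ell-1}(z),$$
with fresh independent uniform $A_\ell,A'_\ell\in\mathbb F_q$. The $\ell$th batch is the graph of $\pi_\ell$ on $\{1,\dots,m\}$. Given the past, its $m$ values are uniform and pairwise independent, so the sampler is admissible.

Distinct polynomials of this form agree at no more than $2P$ points. For $m>2P$, a possible batch $B$ therefore determines its type $\ell(B)$ and the chain $B^1,\dots,B^{\ell(B)}=B$ leading to it. Let $\xi_B$ have block $\iota e^\top/\sqrt m$ at each $j\in B$ and zero elsewhere, and put $N(B)=\sum_t2^t\xi_{B^t}$. Define $K_i$ by
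$$\sigma(p')\le r,\qquad\langle N(B),p'\rangle\le\ell(B)\,r\quad\text{for every possible batch }B.$$

For the larger cone, retain the first constraint and the one for $B_{k-1}$, which is absent when $k=1$. Write $N=N(B_{k-1})$ and $\ell=\ell(B_{k-1})$. There are multipliers $\lambda_1,\lambda_2\ge0$ with
$$(I+\kappa H)p'=y'-\lambda_2N,\qquad m(r-r_0)=\lambda_1+\ell\lambda_2,\qquad\kappa=\frac{\lambda_1}{m\sigma(p')}.$$
By (1) and (4), $\kappa=O(1)$ and
$$p'=y-\lambda_2N+O(\sqrt s\,\sigma).\tag{7}$$
Lemma 1 and (6) give $\langle N,y\rangle=\sigma\big(\ell+3\cdot2^{\ell-1}+O(s^{1/(\ell+2)})\big)$.

If $\lambda_2>0$, then $\langle N,p'\rangle=\ell r>0$. So in any case $\lambda_2=O(\sigma)$. It follows that $\lambda_1>0$, $r=\sigma(p')$, and $\kappa=1+O(s)$. The choice $\lambda_2=0$ would violate the second constraint. That constraint is therefore tight, and
$$\lambda_2=\sigma\big(c_\ell+O(s^{1/(\ell+2)})\big).$$
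The tolerance in (3) is $s^{1/(\ell+3)}$, so (5) holds for the larger cone.

It remains to check the constraint for each $B\ne B_{k-1}$. Call a cycle *recent* if it contains a batch of age between $1$ and $g_0$. By parts 2 and 4 of Lemma 1, all other cycles together contribute at most $O(s^{10}\sigma)$ to $\langle N(B),y\rangle$.

There are boundedly many recent cycles. By part 3 and (7), each contributes $\sigma Z_t+o(\sigma)$ to $p'$. Here $t$ is the current time counted from the start of that cycle, and its batches supply the vectors $\xi_1,\xi_2,\dots$.

Distinct batches satisfy $\langle\xi_{B'},\xi_{B''}\rangle=O(s)$. Recent cycles have disjoint first batches, so the chain of $B$ shares already-sampled batches with at most one of them. The shared batches form an initial segment, of some length $j\le\ell(B)$. With $N_0=0$, (6) gives
$$\langle N(B),p'\rangle\le\sigma\big(\langle N_j,Z_t\rangle+o(1)\big)\le\sigma\big(\ell(B)-1+o(1)\big).$$
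The only exception would be $j=\ell(B)$ and $t=j+1$, which means $B=B_{k-1}$. Hence $p\in K_i$.

**Smoothing.** Suppose $\theta\le0$. Convolve each $f_i$ with a smooth probability density of small support, and subtract a linear function so that its gradient vanishes at $0$. This preserves the smoothness and strong-convexity constants. For small enough support, it changes all gradients by at most $s^{20}\sigma_1\le s^{20}M_k$. This change is the term $\epsilon_k$ allowed in a regular step. ∎

**Corollary 3.1.** *Fix $\varepsilon>0$ and let $Q$ be large. For every $m\le(25/64-\varepsilon)\sqrt Q$, ASG diverges on some interpolating sum of $C^\infty$ functions with an admissible sampler. For every $m\le(9/32-\varepsilon)\sqrt Q$, the sampler can be uniform.*

*Proof.* If the claim failed along a sequence $Q\to\infty$, we could assume $m/\sqrt Q\to c$. If $c<1/4$, Theorem 1 gives a contradiction. Otherwise, apply Theorem 3 with $\theta<0$ and $\eta$ so small that $(1-\eta)e^{-\theta s/2}>1$. ∎

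### 4.2 Example

The triangle shows why quadratics are not the worst case. A sampled function gives its block the velocity $(1,0)$. Over the next two steps the other functions deflect it, and it leaves with velocity $(-3/4,3/4)$. Its squared speed has increased by the factor $9/8$, although every force comes from a convex function. The second construction coordinates the deflections of consecutive batches and raises this factor towards $25/16$.

For a numerical comparison, take $Q=10^4$. Theorem 1 gives almost-sure divergence on some quadratic sum for each $m\le21$. Under interpolation, the next theorem guarantees convergence on every sum for $m\ge40$, and Nesterov's rate $0.99^k$ for $m\ge79$.

### 4.3 Convergent Batch Sizes

**Theorem 4.** *Let $Q\ge4$ and $\eta>0$, and suppose that*
$$\rho:=\max\Big\{1-\frac1{\sqrt Q},\ \Big(1-\frac1{\sqrt Q}\Big)^2+\frac{25(1+\eta)}{32m}\Big\}<1.$$
*For every admissible sampler and all $k\ge1$,*
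$$\mathbb Ef(y_k)-f^\star\le C\Big[\rho^k\big(f(x_0)-f^\star\big)+\frac{(1+1/\eta)\,\sigma_\star^2}{Lm(1-\rho)}\Big],$$
*where $C$ is universal. Under interpolation, one may take $\eta=0$ and omit the last term.*

The proof is in Appendix C. Under interpolation, ASG therefore converges whenever
$$m>\frac{25Q}{32(2\sqrt Q-1)}\sim\frac{25}{64}\sqrt Q,$$
which matches Corollary 3.1. Once $m\ge25Q/(32(\sqrt Q-1))$, it attains the rate $(1-1/\sqrt Q)^k$.

## 5. Conclusions

The finite-sum instability of ASG ends at batch size $(25/64+o(1))\sqrt Q$. Any fixed proportional excess over this size gives acceleration, and about twice this size recovers the classical deterministic guarantee.

The exact constant for uniform sampling remains open. We have placed it in $[9/32,\,G_0/4]$, with $G_0/4<25/64$. Our non-quadratic examples need large $n$ and $d$. They give divergence in expectation, and growth with high probability over any prescribed horizon. We prove almost-sure divergence only for the quadratic examples.

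# Supplementary Material

## A. Proof of Theorem 1

For curvature $\lambda=1-z$, let $\Phi_g(\lambda)$ be the response of $y_{k+g}$ to a unit impulse added to $x_k$. The response of $x$ obeys $x_g=z(1+\beta)x_{g-1}-z\beta x_{g-2}$, which is uniformly stable for $\lambda\in[\mu,1]$. The variance formula for a second-order autoregression gives
$$1+z^2\sum_{g\ge1}\Phi_g^2=\frac{1+z\beta}{(1-z)(1-z\beta)(1+z+2z\beta)}.$$
Thus $m_{\rm q}=\max_\lambda D(\lambda)\sum_g\Phi_g(\lambda)^2$, where $D(\lambda)=(1-\lambda)(\lambda-\mu)$.

**Asymptotics.** Use $1-z\beta\ge\max(1-z,1-\beta)$. The expression defining $m_{\rm q}$ is $O(s^{-1/2})$ when $1-z\ge\sqrt s$, and at most $(1+o(1))/(4s)$ otherwise. The choice $1-z=s^{3/2}$ attains the latter value asymptotically.

**Convergence.** Let $H_i$ be the Hessians, $\bar H$ their mean, and $\zeta_k$ the gradient noise. Since $H_i^2\preceq(1+\mu)H_i-\mu I$, admissibility gives
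$$m\,\mathbb E\|\zeta_k\|^2\le\mathbb E\langle y_k,D(\bar H)y_k\rangle.$$
Also $y_k=\mathbb Ey_k-\sum_{j<k}\Phi_{k-j}(\bar H)\zeta_j$, and the $\zeta_j$ are martingale differences.

If $m>m_{\rm q}$, choose $\rho<1$ close enough to $1$ that $m':=\max_\lambda D(\lambda)\sum_g\rho^{-g}\Phi_g^2<m$. The sums $\Sigma_K=\sum_{k\le K}\rho^{-k}\mathbb E\|\zeta_k\|^2$ then satisfy $m\Sigma_K\le C+m'\Sigma_K$. They are therefore bounded, and $\mathbb E\|y_k\|^2=O(\rho^k)$.

**Divergence.** If $m<m_{\rm q}$, choose $\mu<\lambda<L'<1$ and $\rho>1$ with
$$D'\sum_g\rho^{-g}\Phi_g(\lambda)^2=m,\qquad D'=(L'-\lambda)(\lambda-\mu).$$
For a state $X=(x_k,x_{k-1})$, define $\Psi(X)=\sum_{g\ge1}\rho^{-g}\|\bar y_{k+g}\|^2$, where $\bar y$ is the continuation with constant Hessian $\lambda I$. This quadratic form is positive definite because $\beta>0$. A noise-free step changes it to $\rho\Psi-\|y_{k+1}\|^2$. Noise orthogonal to the state, with squared norm $D'\|y_{k+1}\|^2/m$, adds exactly $\|y_{k+1}\|^2$.

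First draw the $m$ Hessians independently as $\mu I+(L'-\mu)\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $\lfloor d(\lambda-\mu)/(L'-\mu)\rfloor$. For a unit vector $y$,
$$\Pi y=ty+\sqrt{t(1-t)}\,v,$$
where $v$ is uniform on the unit sphere of $y^\perp$, and $t\to(\lambda-\mu)/(L'-\mu)$ in probability as $d\to\infty$. The $m$ vectors $v$ are asymptotically orthogonal to each other and to the state. Hence the next state $X^+$ satisfies $\Psi(X^+)/\Psi(X)\to\rho$ in probability, uniformly in $X\ne0$.

Since $L'<1$ and $\beta>0$, this ratio is bounded above and away from zero, independently of $d$. For large $d$, its expected logarithm therefore has a positive lower bound uniform in $X$. By compactness and continuity, this remains true after approximating the Hessian law by the uniform law on a finite list. Repeating the list many times makes sampling without replacement arbitrarily close to independent sampling.

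Azuma's inequality and Borel–Cantelli now show that $\Psi$ grows exponentially almost surely. Finally, the identities $\beta x_k=(1+\beta)x_{k+1}-y_{k+2}$ and $\beta x_{k-1}=(1+\beta)x_k-y_{k+1}$, together with $\|x_{k+1}\|\le\|y_{k+1}\|$, give $\sqrt{\Psi(X)}\le C(\|y_{k+1}\|+\|y_{k+2}\|)$. ∎

## B. Proof of Lemma 1

Define
$$\psi(\tau)=\frac{e^{-(2-\theta)\tau}}{J+1}\sum_{h=1}^J\sin^2(2^h\tau).$$
By the Riemann–Lebesgue lemma, $\int_0^\infty\psi\to1/(2(2-\theta))$ as $J\to\infty$. Fix $J$ and $\tau_0$ such that
$$\frac{\widehat G}c\int_0^{\tau_0}\psi>1.\tag{8}$$

**Response to one force.** Regard the matrices $\Lambda_{u,j}$ as given. A force $\varphi$ applied to a block at step $u$ contributes $\varphi\Phi_g$ to that block of $y_{u+g}$. Here $\Phi_g$ is diagonal and $\Phi_0=0$.

Fix a column. Write the entry of $I-\Lambda_{u+g,j}$ as $a(1-\delta_g)$, and the response of $x$ as $b^gX_g$. Then
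$$X_g=(1-\delta_g)(2X_{g-1}-X_{g-2}),\qquad X_{-1}=0,\quad X_0=1,$$
and the entry of $\Phi_g$ is $b^g(2X_{g-1}-X_{g-2})/a$.

In column $0$, $X_g=g+1$. In any other column, $\delta_g=s^2\omega^2+O(s^{5/2})$, so the complex numbers $z_g=X_g-X_{g-1}+\mathrm is\omega X_g$ satisfy
$$z_g=\big(e^{\mathrm is\omega}+O(s^{3/2})\big)z_{g-1}.$$
Consequently, for all $g\ge1$,
$$\|\Phi_g\|\le C(g+1)b^ge^{Cs^{3/2}g},\qquad\|\Phi_g-\Phi_{g-1}\|\le C(1+sg)b^ge^{Cs^{3/2}g}.\tag{9}$$
For $1\le g\le T$, taking imaginary parts gives
$$\Phi_g=(g+1)b^g\big(S(sg)+O(\sqrt s)\big),\qquad S(\tau)=\operatorname{diag}\big(\operatorname{sinc}(\omega_h\tau)\big),\tag{10}$$
where $\operatorname{sinc}x=\sin x/x$.

Entry $0$ of $S$ equals $1$. Entry $h$ is negative only if $2^h\tau>\pi$, and it is at least $-1/(2^h\tau)$. Summing this geometric series gives
$$e^\top S(\tau)e\ge\frac{1-2/\pi}{J+1}>0\qquad(\tau\ge0).\tag{11}$$

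**Slow variation.** Let $U_t$ be the contribution to $y_k$ of the forces attached to $B_t$, and let $g=k-t$. By (3) and (9), each block of $U_t$ has norm at most
$$C(g+1)e^{-(2-\theta)sg/4}M_k/\sqrt m.$$
Its change since the previous step obeys the same bound with $1+sg$ in place of $g+1$. Batches older than $T$ and the remainders $\epsilon_u$ contribute $O(s^{10}M_k)$ in total.

For the initial block, the same complex recursion starts from $|z_0|=O(s\|x_0\|)=O(\sqrt m\,\sigma_1)$. That block therefore changes by $O(s^{-1/2}M_k)$ per step. The last $T$ batches have disjoint supports, so summing squares gives $\|y_k-y_{k-1}\|=O(s^{-1/2}M_k)$.

Put $\hat\sigma_t=e^{\theta st/2}\sigma_t$ and $\widehat M=\max_{t\le k}\hat\sigma_t$. By (1),
$$|\hat\sigma_t-\hat\sigma_{t-1}|\le C_1s\widehat M\qquad(2\le t\le k).\tag{12}$$
The constant $C_1$ does not depend on $c_0$.

**Lower bound on $\sigma_k$.** We prove part 1 by induction on $k$, the case $k=1$ being trivial. Part 1 at earlier times and (12) give $\sigma_{t+v}=\sigma_t(1+O(s))$ for $v\le P$ and $t+v<k$. For $P<g\le T$ and $j\in B_t$, (10) then yields
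$$\sqrt m\,U_t^{(j)}=\sigma_t\,g\,b^g\big(V_{\ell(t)}e^\top S(sg)+O(1/g)+o(1)\big).\tag{13}$$
The function $\sigma(\cdot)^2$ is additive over disjoint blocks. Hence
$$\hat\sigma_k\ge\Big(\sum_{P<g\le\min(k-1,\tau_0/s)}w_g\hat\sigma_{k-g}^2\Big)^{1/2}-O(s^{10}\widehat M),\tag{14}$$
where $0\le w_g=\big(\|V_{\ell(k-g)}\|^2\psi(sg)+o(1)\big)/m$.

Let $\delta=1/(2C_1)$. Since $\psi$ has isolated zeros,
$$w_*:=\frac{\widehat G}c\min_{0\le\tau\le\tau_0}\int_\tau^{\tau+\delta}\psi>0.$$
Take $c_0=\min(1/2,\sqrt{w_*}/3)$, and let $\widehat M$ be attained at time $k_*$. There are three cases.

- If $k-k_*\le\delta/s$, then (12) gives $\hat\sigma_k\ge\widehat M/2$.
- If $\delta/s<k-k_*\le\tau_0/s$, then $\hat\sigma_t\ge\widehat M/2$ for $k_*\le t\le k_*+\delta/s$. These times carry weight at least $w_*-o(1)$ in (14).
- If $k-k_*>\tau_0/s$, every $\hat\sigma_{k-g}$ in (14) is at least $c_0\widehat M$ by induction. By (8), the total weight exceeds $1$ by a fixed margin.

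In each case $\hat\sigma_k\ge c_0\widehat M$ for small $s$, which proves part 1. Part 2 now follows from the bounds above. Part 3 follows from (3), (10), and (12). Part 4 follows from (11) and (13). ∎

## C. Proof of Theorem 4 and the Upper Bound in Theorem 2(a)

**Reduction.** The functions
$$h_i(y)=\frac1a\Big(f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle-\frac{s^2}2\|y\|^2\Big)$$
are convex and $1$-smooth, with minimum $0$ at $0$. Let $h$ be their mean, and put $u_k=\nabla h(y_k)$, $p_k=y_k-u_k$, and $\chi_k=x_k/a$. The method becomes
$$\chi_k=p_k-\zeta_k,\qquad y_{k+1}=2b\chi_k-b^2\chi_{k-1},\tag{15}$$
where $\zeta_k$ has conditional mean zero. Write $\mathbb E_k$ for expectation given $B_1,\dots,B_{k-1}$, and define
$$W_k=h(y_k)-\tfrac12\|u_k\|^2,\qquad W_k^*=\langle u_k,p_k\rangle-W_k,\qquad S_k=\frac1n\sum_i\|\nabla h_i(y_k)\|^2-\|u_k\|^2.$$

Every convex $1$-smooth function $\phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)
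$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2.$$
Apply this to $h$ at $(y_j,y_k)$, and to each $h_i$ at $(y_k,0)$ and $(0,y_k)$. This gives
$$\langle u_k,p_j\rangle\le W_j+W_k^*,\qquad0\le S_k\le2\min(W_k,W_k^*).\tag{16}$$
Admissibility and Young's inequality give
$$m\,\mathbb E_k\|\zeta_k\|^2\le(1+\eta)S_k+(1+1/\eta)\sigma_\star^2/a^2.\tag{17}$$
Under interpolation, the right side can be replaced by $S_k$.

**The Lyapunov function.** For $\rho>\max(b^2,2b/7)$, set
$$R=\frac\rho{b^2},\qquad\gamma=\frac2{1+R},\qquad A=\gamma b,\qquad r=\frac{2b}7,\qquad D=\frac{25A}{49}.$$
Let $w_0=Dp_1/(1-r)$ and $\Omega_0=DW_1/(1-r)$, and define
$$w_k=rw_{k-1}+Dp_k,\qquad\Omega_k=r\Omega_{k-1}+DW_k,\qquad\tau_k=\frac74\Big(A\chi_k-\frac{2\gamma}7y_{k+1}-w_k\Big),$$
$$P_k=\|\chi_k\|^2-2A\langle\chi_k,\chi_{k-1}\rangle+\frac{b^2}R\|\chi_{k-1}\|^2=\|\chi_k-A\chi_{k-1}\|^2+\frac{(b-A)^2}R\|\chi_{k-1}\|^2,$$
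$$\mathcal V_k=P_k+\frac{\|\tau_k\|^2}{b^2}+\frac{2\Omega_k}{\rho-r}.$$
Finally, let $d_k=u_k-\frac32\tau_{k-1}$ and
$$F(z)=1-\frac{2\gamma}7-\frac D{z-r}=1-\gamma+\frac{5\gamma(z-b)}{7z-2b}.$$

**Lemma 2.** *If $F(1)\ge0$ and $F(\rho)\ge0$, then*
$$\mathbb E_k\mathcal V_k\le\rho\mathcal V_{k-1}-\big(F(1)+F(\rho)\big)S_k+\Big(1+\frac{9\gamma^2}{16}\Big)\mathbb E_k\|\zeta_k\|^2-\frac{20}{49}\|d_k\|^2.$$

*Proof.* Write $u=u_k$ and $\tau=\tau_{k-1}$. Substituting $\chi_{k-2}=(2b\chi_{k-1}-y_k)/b^2$ gives
$$\mathbb E_kP_k-\rho P_{k-1}=-\frac{b^2(R-1)^3}{R(1+R)}\|\chi_{k-1}\|^2-2\langle u,y_k-A\chi_{k-1}\rangle+\|u\|^2+\mathbb E_k\|\zeta_k\|^2.$$
Discard the first term. By the definition of $\tau$, the next two terms equal
$$-2\Big(1-\frac{2\gamma}7\Big)(W_k+W_k^*)+2\langle u,w_{k-1}\rangle+\frac87\langle u,\tau\rangle-\Big(1-\frac{4\gamma}7\Big)\|u\|^2.\tag{18}$$

By (16), $\langle u,w_{k-1}\rangle\le\Omega_{k-1}+DW_k^*/(1-r)$. Also,
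$$\frac{2(\Omega_k-\rho\Omega_{k-1})}{\rho-r}=-2\Omega_{k-1}+\frac{2DW_k}{\rho-r}.$$
Adding this to the first two terms of (18) gives at most $-2F(1)W_k^*-2F(\rho)W_k$. By (16), that is at most $-(F(1)+F(\rho))S_k$.

Next, (15) implies
$$\tau_k=b\Big(\frac{2\tau+\gamma u}7-\frac{3\gamma}4\zeta_k\Big).\tag{19}$$
This supplies the term $\frac{9\gamma^2}{16}\mathbb E_k\|\zeta_k\|^2$. The remaining terms, multiplied by $49$, are
$$\|2\tau+\gamma u\|^2-49R\|\tau\|^2+56\langle u,\tau\rangle-(49-28\gamma)\|u\|^2$$
$$=-20\|d_k\|^2-\Big[49(R-1)\|\tau\|^2+4(1-\gamma)\langle u,\tau\rangle+(1-\gamma)(29+\gamma)\|u\|^2\Big].$$
The bracket is nonnegative because $R-1\ge1-\gamma\ge0$. ∎

**Proof of Theorem 4.** Here $b\le\rho<1$, so $F(1),F(\rho)\ge0$. Let $\delta=\rho-b^2$. Since $2(1-\gamma)=\gamma\delta/b^2$ and $1+\rho-2b\ge\delta$,
$$F(1)+F(\rho)\ge\delta\gamma\Big(\frac1{b^2}+\frac5{5+2s}\Big)\ge\frac{2\delta}{25}(16+9\gamma^2)\ge\frac{1+\eta}m\Big(1+\frac{9\gamma^2}{16}\Big).$$
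To check the middle inequality, divide by $\delta$. The difference of the two sides is concave in $\gamma\in[2b^2/(1+b^2),1]$. At $\gamma=1$, the left side is at least $2$ and the right side equals $2$. At the other endpoint, the left side is at least $2-2s/5$ and the right side is at most $2-18s/25$.

Lemma 2 and (17) now give
$$\mathbb E\mathcal V_k\le\rho^k\mathcal V_0+\frac{25(1+1/\eta)\sigma_\star^2}{16a^2m(1-\rho)}.$$

It remains to compare $\mathcal V$ with $f$. For $Q\ge4$, we have $s/4\le b-A\le2s$ and $1\le R\le4$, while $D$ and $\rho-r$ lie between positive universal constants. Thus $P_0=O(s^2\|x_0\|^2)$ and $\Omega_0=O(h(x_0))$. Moreover,
$$\tfrac47\tau_0=\big(A/a-1+F(1)\big)x_0+\frac D{1-r}u_1,$$
where the first coefficient is $O(s)$ and $\|u_1\|^2\le2h(x_0)$. Hence $\mathcal V_0\le Cf(x_0)$.

For the other direction, put $Z_k=\chi_k-b\chi_{k-1}$. Then
$$\|Z_k\|^2+s^2\|\chi_{k-1}\|^2+W_k\le C\mathcal V_k.$$
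We also have $y_k=b\chi_{k-1}+bZ_{k-1}$ and $u_k=\mathbb E_k(bZ_{k-1}-Z_k)$. Since $f(y_k)=\frac{s^2}2\|y_k\|^2+a(W_k+\frac12\|u_k\|^2)$, it follows that $\mathbb Ef(y_k)\le C\,\mathbb E(\mathcal V_k+\mathcal V_{k-1})$. ∎

**Upper bound in Theorem 2(a).** Take $\rho=1-\theta s$ with $\theta<4/3$ fixed. Then
$$F(1)=(2-\theta/2+o(1))s,\qquad F(\rho)=(2-3\theta/2+o(1))s.$$
Both are positive for small $s$, and
$$m\big(F(1)+F(\rho)\big)\to2c(2-\theta).\tag{20}$$
If this limit exceeds $25/16$, Lemma 2 gives $\mathbb E\mathcal V_k\le\rho^k\mathcal V_0$ under interpolation. Since $P_k$ is positive definite, $\varrho\le1-\theta s$. When $c\le75/64$, this argument covers every $\theta<2-25/(32c)$. ∎

## D. Proof of the Upper Bound in Theorem 2(b)

We show that, under uniform sampling, the term $\|d_k\|^2$ in Lemma 2 cannot be negligible. Assume interpolation, and keep $\rho=1-\theta s$ with $\theta<4/3$ fixed.

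Replace $B_t$ by an independent copy and retain all other batches. The two runs have the same law. Let $\Delta$ denote differences between them, and put $\delta=\Delta\chi_t=-\Delta\zeta_t$. Then $\mathbb E\|\delta\|^2=2\mathbb E\|\zeta_t\|^2$.

Equations (15) and (19), together with $u_k=\frac32\tau_{k-1}+d_k$, form a linear recursion for the differences. Suppose first that $b=\gamma=1$ and that $\Delta d_k$ and $\Delta\zeta_k$ vanish for $k>t$. The next three steps give
$$\Delta u=\big(\tfrac98,\tfrac9{16},\tfrac9{32}\big)\delta,\qquad\Delta p=\big(\tfrac78,\tfrac3{16},-\tfrac{25}{32}\big)\delta.$$
In general, these formulas have errors at most $o(1)\|\delta\|+C\mathcal E$, where $C$ is universal and
$$\mathcal E=\sum_{v=1}^3\|\Delta d_{t+v}\|+\sum_{v=1}^2\|\Delta\zeta_{t+v}\|.$$
Cocoercivity of $\nabla h$ requires $\langle\Delta u_{t+3},\Delta p_{t+3}\rangle\ge0$, whereas the leading terms have opposite signs. Hence $\|\delta\|\le C'\mathcal E$ for small $s$, with $C'$ universal.

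For a fixed batch, the map $y_k\mapsto\chi_k$ is nonexpansive. Therefore $\|\Delta y_{t+1}\|\le2\|\delta\|$ and $\|\Delta y_{t+2}\|\le5\|\delta\|$. Each later batch is independent of both histories, so
$$\mathbb E\|\Delta\zeta_{t+v}\|^2\le\frac1m\mathbb E\|\Delta y_{t+v}\|^2\le\frac{25}m\mathbb E\|\delta\|^2\qquad(v=1,2).$$
For large $m$, these terms can be absorbed. Since $\mathbb E\|\Delta d_k\|^2\le4\mathbb E\|d_k\|^2$, we obtain
$$\mathbb E\|\zeta_t\|^2\le C''\sum_{v=1}^3\mathbb E\|d_{t+v}\|^2\tag{21}$$
with $C''$ universal.

Multiply Lemma 2 by $\rho^{-k}$, take expectations, and sum over $k\le K$. By (17) and (21), there is a universal $\varepsilon_0\in(0,1/4]$ such that
$$\rho^{-K}\mathbb E\mathcal V_K\le\mathcal V_0-\Big(m\big(F(1)+F(\rho)\big)-\frac{25}{16}+\varepsilon_0\Big)\sum_{k\le K-3}\rho^{-k}\mathbb E\|\zeta_k\|^2+\frac{25}{16}\sum_{K-3<k\le K}\rho^{-k}\mathbb E\|\zeta_k\|^2.$$
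For the last three indices, the definition of $\Omega_K$ gives $\mathbb E\|\zeta_k\|^2\le2\mathbb EW_k/m\le C\,\mathbb E\mathcal V_K/m$. The final sum can therefore be absorbed into the left side.

Set $G_0=25/16-\varepsilon_0$. By (20), whenever $2c(2-\theta)>G_0$, we have $\mathbb E\mathcal V_K\le2\rho^K\mathcal V_0$ for small $s$. Hence $\varrho_{\rm u}\le1-\theta s$. For $c\le25/32$, every $\theta<2-G_0/(2c)$ is below $4/3$, which completes the proof. ∎
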